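# Unmonitored recursive estimation of an MA(1) coefficient: Stability and convergence under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cantor and Findley analyzed a family of recursive estimates of an MA(1) coefficient that runs from Pseudolinear Regression (PLR) to Recursive Maximum Likelihood (RML$_2$). Their convergence theorem assumes that the estimates eventually stay in a compact subset of $(-1,1)$. We prove that this happens with probability one for every member of the family, including RML$_2$ without any monitoring, from any starting value and whether or not the model is correct. We also replace boundedness of the innovations by a second moment condition, and obtain convergence to a single point without assuming a rational spectrum. For a correct model with a fourth moment condition, unmonitored RML$_2$ has the same limit law as the Gaussian maximum likelihood estimate.

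*AMS subject classifications:* primary 62M10; secondary 62L20.

*Keywords and phrases:* recursive maximum likelihood, pseudolinear regression, monitoring, stability, misspecified models.

## 1. Introduction and overview

Suppose that the model $y_t=e_t+\theta e_{t-1}$, $|\theta|<1$, is fitted on line to a stationary series that need not obey it. With $B$ the backshift operator, the prediction error of the model is $e_t(\theta)=(1+\theta B)^{-1}y_t$, and its loss is $\bar L(\theta)=E[e_t^2(\theta)]$. Cantor and Findley [2] introduced recursive estimates $\theta_t$, indexed by $0\le\beta\le1$, that seek a zero of
$$f(\theta,\beta)=-E[\phi_{t-1}(\theta)e_t(\theta)],\qquad \phi_t(\theta)=(1+\beta\theta B)^{-1}e_t(\theta).\tag{1.1}$$
The case $\beta=0$ is PLR. The case $\beta=1$ is RML$_2$, for which $f=\bar L'/2$. Their main theorem shows that all cluster points of $\theta_t$ are zeros of $f$, provided the innovations are bounded and
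$$\limsup_{t\to\infty}|\theta_t|<1\quad\text{a.s.}\tag{1.2}$$

Condition (1.2) is a hypothesis on the output of the algorithm. Nothing in the recursion keeps $\theta_t$ in $(-1,1)$, and outside this interval the internal filters are explosive. The usual remedy is *monitoring*, that is, projecting or resetting the estimate. Our main result, Theorem 4.1, shows that (1.2) follows from the assumptions on the data, for every $\beta\in[0,1]$ and with no change to the algorithm.

For correct models, Hannan [6] proved convergence of two MA(1) recursions, and Solo [13] treated PLR under a positive real condition. The ARMA analysis of Hannan [7] is examined in [2, Section 5]. Lai and Ying [8, 9] obtained consistency and asymptotic normality for monitored versions of RML$_2$, and Gerencsér [4] obtained rates for recursions with resetting. For misspecified models, [2] reports companion work that verifies (1.2) for PLR in several examples and treats RML$_2$ through monitoring and simulation. Tadić [15] used analyticity to obtain single limit points for recursive prediction error algorithms, on the event that the iterates are stable. The results of Massé and Ollivier [11] for online gradient methods are local. We know of no earlier proof of (1.2) for unmonitored RML$_2$.

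The main difficulty is the case $\beta=1$. We consider the event on which convergence fails. On it, a Lyapunov inequality and an anticoncentration bound force the reciprocal of the gain to grow roughly like $t^4$ or faster. A pathwise analysis of bursts then shows that $\theta_t$ converges to $1$ or $-1$ at a definite rate. Finally, an invariance principle shows that such convergence has probability zero.

Section 2 lists the assumptions, and Section 3 gives the algorithm and some exact identities. The theorem is stated in Section 4, with preliminary results in Section 4.1 and the proof in Section 4.2. Section 5 discusses its scope.

## 2. Assumptions

Let $\epsilon_t$, $-\infty<t<\infty$, be adapted to increasing $\sigma$-fields $\mathcal F_t$. We assume the following.

**(A1)** $y_t=\sum_{j\ge0}\kappa_j\epsilon_{t-j}$, where $\kappa_0=1$, $\sum|\kappa_j|<\infty$, and $\kappa(z)=\sum\kappa_jz^j$ has no zero in $|z|\le1$.

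**(A2)** $E[\epsilon_t\mid\mathcal F_{t-1}]=0$ and $E[\epsilon_t^2\mid\mathcal F_{t-1}]=\sigma^2>0$.

**(A3)** For some $Z\ge0$ with $EZ^2<\infty$, $\Pr(|\epsilon_t|>x\mid\mathcal F_{t-1})\le\Pr(Z>x)$ a.s. for all $x$ and $t$.

Conditions (D1)–(D4) of [2] imply these, with $Z$ constant. Conditions (A2)–(A3) also hold for every centered i.i.d. sequence with finite positive variance.

By Wiener's lemma, $1/\kappa(z)$ has absolutely summable coefficients. The spectral density $g(\omega)=\sigma^2|\kappa(e^{i\omega})|^2/2\pi$ is bounded above and away from zero, and
$$f(\theta,\beta)=-\int_{-\pi}^{\pi}\frac{\cos\omega+\beta\theta}{|(1+\theta e^{i\omega})(1+\beta\theta e^{i\omega})|^2}\,g(\omega)\,d\omega.\tag{2.1}$$

## 3. The general recursive algorithm

Choose constants $\theta_1\in\mathbb R$ and $P_1\ge0$, and set $e_1=x_1=\phi_1=y_1$. If $P_1=0$, we require $y_1\ne0$ a.s. For $t\ge2$, let
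$$\begin{gathered}\theta_t=\theta_{t-1}+\phi_{t-1}e_t/P_t,\qquad P_t=P_{t-1}+\phi_{t-1}^2,\\ e_t=y_t-\theta_{t-1}e_{t-1},\quad x_t=y_t-\beta\theta_{t-1}x_{t-1},\quad \phi_t=x_t-\theta_{t-1}\phi_{t-1}.\end{gathered}\tag{3.1}$$
For $\theta_1=P_1=0$ this is the algorithm of [2]. Induction gives the first of the following equalities, and the others follow from it:
$$e_t=(1-\beta)\phi_t+\beta x_t=x_t-(1-\beta)\theta_{t-1}\phi_{t-1}=\phi_t+\beta\theta_{t-1}\phi_{t-1}.\tag{3.2}$$

We use two changes of variables. The first normalizes by $P_t$:
$$p_t=\phi_{t-1}/\sqrt{P_t},\quad q_t=\phi_t/\sqrt{P_t},\quad h_t=e_t/\sqrt{P_t},\quad w_t=p_t^2=1-P_{t-1}/P_t.$$
Then $w_{t+1}=q_t^2/(1+q_t^2)$, and
$$h_t=q_t+\beta\theta_{t-1}p_t,\qquad \theta_t=\theta_{t-1}+p_th_t=(1+\beta w_t)\theta_{t-1}+p_tq_t.\tag{3.3}$$

The second is variation of constants from a *base time* $t$. Put
$$\Phi_j=\prod_{i=0}^{j-1}(-\theta_{t+i}),\qquad M_j=e_{t+j}/\Phi_j,\qquad N_j=\phi_{t+j}/\Phi_j.$$
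Whenever the denominators are nonzero,
$$M_j=e_t+\sum_{i=1}^j y_{t+i}/\Phi_i,\qquad N_j=\beta N_{j-1}+M_j,\tag{3.4}$$
$$\theta_{t+j}=\theta_{t+j-1}\left(1-w_{t+j}M_j/N_{j-1}\right).\tag{3.5}$$

## 4. The convergence theorem

**Theorem 4.1** (Convergence theorem). *Assume* (A1)–(A3), *let $0\le\beta\le1$, and let $\theta_t$ be defined by* (3.1).

(a) *The set $\Theta_0^\beta=\{\theta\in(-1,1):f(\theta,\beta)=0\}$ is finite and nonempty.*

(b) *With probability one, $\theta_t$ converges to a point $\theta_\infty\in\Theta_0^\beta$. In particular,* (1.2) *holds.*

(c) *With probability one, $t^{-1}\sum_{s\le t}e_s^2\to\bar L(\theta_\infty)$ and $P_t/t\to E[\phi_0^2(\theta)]\big|_{\theta=\theta_\infty}$.*

**Corollary 4.1.** *Suppose in addition that $y_t=\epsilon_t+\theta^\circ\epsilon_{t-1}$ with $|\theta^\circ|<1$. Then $\theta_t\to\theta^\circ$ a.s. for each $\beta$. If $\beta=1$ and $EZ^4<\infty$, then $\sqrt t(\theta_t-\theta^\circ)$ converges in law to $\mathcal N(0,1-(\theta^\circ)^2)$.*

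Below, $c$ and $C$ are positive nonrandom constants that may change from line to line, while subscripted constants are fixed. "For large $t$" means beyond a threshold that may depend on the sample path. Null sets are discarded without comment.

### 4.1. Preliminary results

Besides the inequalities of Doob and Burkholder, we use two standard martingale results; see [5] and [3]. First, if $\chi_s$ is $\mathcal F_{s-1}$-measurable, then
$$\sum_{s\le t}\chi_s\epsilon_s=o\Big(\big(\textstyle\sum_{s\le t}\chi_s^2\big)^{3/5}\Big)+O(1)\quad\text{a.s.}\tag{4.1}$$
Second is the invariance principle. Suppose a martingale difference array satisfies the conditional Lindeberg condition, and the sum of the first $\lfloor mu\rfloor$ conditional variances in row $m$ tends to $u$ in probability for each $u$. Then its partial sum processes converge weakly to Brownian motion.

For a finite interval $I$ of integers, let $\Omega(I)$ be the maximum of $|\sum_{s\in I'}\varsigma^sy_s|$ over $\varsigma=\pm1$ and subintervals $I'\subset I$. If the signs of numbers $a_s$ are constant or alternating, summation by parts gives
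$$\Big|\sum_{s\in I}a_sy_s\Big|\le\Omega(I)\big(\max_I|a_s|+\operatorname{TV}_I|a_s|\big),\tag{4.2}$$
where TV denotes total variation.

**Lemma 4.1.** (a) *Almost surely, $t^{-1}\sum_{s\le t}y_sy_{s-j}\to E[y_0y_j]$ for all $j$. In particular, $y_t=o(\sqrt t)$.*

(b) *Almost surely, $\liminf P_t/t\ge\sigma^2$, and hence $\sum w_t=\infty$.*

(c) *$E\,\Omega(I)^2\le C|I|$. Moreover, for $\varsigma=\pm1$,*
$$n^{-1/2}\max_{u\le n}\Big|\sum_{s=1}^u\varsigma^s\big(y_s-\kappa(\varsigma)\epsilon_s\big)\Big|\to0\quad\text{in probability.}$$

*Proof of* (a). Apply to $|\epsilon_t|$ its conditional distribution function, with independent randomization at atoms, and then the quantile function of $Z$. On an enlarged space, this gives i.i.d. copies $Z_t$ of $Z$ with $|\epsilon_t|\le Z_t$. Thus $\epsilon_t^2\le t$ for large $t$. Also $\sum t^{-2}E\min(Z^2,t)^2<\infty$ and $E[Z^2;Z^2>t]\to0$. Truncation, martingale convergence and Kronecker's lemma therefore give $t^{-1}\sum_{s\le t}\epsilon_s^2\to\sigma^2$.

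Averages of lagged products $\epsilon_s\epsilon_{s-j}$ vanish by (4.1), which proves (a) for finite moving averages. By the ergodic theorem for $Z_t$, the terms with $j>J$ in (A1) have limiting mean square at most $EZ^2(\sum_{j>J}|\kappa_j|)^2$. Let $J\to\infty$. □

*Proof of* (b). As in [2, Proposition 4.3], write $\phi_s=\epsilon_s+\chi_s$ with $\chi_s$ predictable, expand the square, and use (4.1). □

*Proof of* (c). We have $\sum_{s=1}^u\varsigma^sy_s=\sum_j\kappa_j\varsigma^j\sum_{s=1-j}^{u-j}\varsigma^s\epsilon_s$. The inequalities of Doob and Minkowski give the first assertion. Replacing an inner sum by $\sum_{s=1}^u\varsigma^s\epsilon_s$ causes an error whose maximum over $u\le n$ has $L^2$ norm at most $C\sqrt n$. For fixed $j$, this norm is $o(\sqrt n)$ by (A3). Dominated convergence in $j$ gives the second assertion. □

**Lemma 4.2.** *The function $f(\cdot,\beta)$ is analytic on $(-1,1)$, and $\theta f(\theta,\beta)\to\infty$ as $|\theta|\to1$.*

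*Proof.* Expanding (1.1) gives a power series in $\theta$ that converges for $|\theta|<1$. For the limit, compare [2, Proposition 4.4]. If $\beta<1$, put $x_t(\theta)=(1+\beta\theta B)^{-1}y_t$. Then
$$\theta f=(1-\beta)\theta^2E[\phi_0^2(\theta)]-\theta E[\phi_0(\theta)x_1(\theta)],$$
where $E[x_1^2(\theta)]$ is bounded and $E[\phi_0^2(\theta)]\to\infty$. If $\beta=1$, (2.1) gives
$$2\theta f=\int\frac{(1-\theta^2)\,g\,d\omega}{|1+\theta e^{i\omega}|^4}-\int\frac{g\,d\omega}{|1+\theta e^{i\omega}|^2}\ge\frac c{(1-\theta^2)^2}-\frac C{1-\theta^2}.\qquad\square$$

The next lemma is deterministic. It applies to any solution of (3.1)–(3.2), whatever the input $y_t$.

**Lemma 4.3.** (a) *If $|\theta_s|\ge\rho>1$ for all $s\ge t$, then $M_j$, with base time $t$, cannot have a finite nonzero limit.*

(b) *On $t<s\le u$, let $\pi_s\in[0,1]$ be monotone with $\sum\pi_sw_s\le W$, and suppose $\sum_{t<i\le s}\chi_i^2\le\eta^2P_s$. Then $\sum_{t<s\le u}\pi_s|\phi_{s-1}\chi_s|/P_s\le(1+W)\eta$.*

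*Proof of* (a). Otherwise (3.4) gives $N_j/N_{j-1}\to1$. Hence $\liminf|\phi_{s+1}/\phi_s|\ge\rho$, and so $\liminf w_s>0$. The ratio $M_j/N_{j-1}$ tends to $1-\beta$ if $\beta<1$ and is asymptotic to $1/j$ if $\beta=1$. In both cases (3.5) gives $\theta_s\to0$, a contradiction. □

*Proof of* (b). With $Y_s=P_s^{-1}\sum_{t<i\le s}\chi_i^2$, we have $\chi_s^2/P_s=Y_s-Y_{s-1}+w_sY_{s-1}$. Summation by parts yields $\sum\pi_s\chi_s^2/P_s\le(1+W)\eta^2$. Now apply the Cauchy–Schwarz inequality. □

We next show that the data often excite the filters. Let $n\ge2$ be a power of 2. An *$n$-window* is an interval $(\tau,\tau+4n]$, where $\tau$ is a positive multiple of $4n$. Put $a=-\theta_\tau$ if $|\theta_\tau|\ge1/2$, and $a=1$ otherwise. Define
$$\alpha_j=\frac{(n-|j-2n|)^+}{n^2},\qquad X=\sum_j\alpha_j\Big(e_\tau+\sum_{i=1}^ja^{-i}y_{\tau+i}\Big),\qquad v=\sum_{i=1}^na^{-2i}.$$
The weights $\alpha_j$ sum to one and vanish outside $n<j<3n$. Call the window *good* if $|X|\ge c_0\sqrt v$ and $\Omega((\tau,\tau+4n])\le K_0\sqrt n$. Let $\nu(n)\ge4n$ be the least power of 2 such that, for every power of 2 $D\ge\nu(n)$, at least a fraction $c_0$ of the $n$-windows in $(D,2D]$ are good.

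**Lemma 4.4.** *The constants $c_0,K_0$ can be chosen so that $\Pr(\nu(n)>xn)\le C/x$ for all $n$ and all $x>0$.*

*Proof.* The coefficient $u_i$ of $y_{\tau+i}$ in $X$ equals $a^{-i}$ for $1\le i\le n$. Write $X=X_0+Y$, where $X_0$ is $\mathcal F_\tau$-measurable, $Y=\sum_{i\ge1}g_i\epsilon_{\tau+i}$, and $g_i=\sum_{l\ge0}\kappa_lu_{i+l}$. Inverting this convolution gives $\|g\|\ge c\|u\|\ge c\sqrt v$ in the $\ell^2$ norm.

Condition on $\mathcal F_\tau$. Assumptions (A2)–(A3) imply $E[|\epsilon_t|\mid\mathcal F_{t-1}]\ge c$. By Burkholder's inequality and Cauchy–Schwarz,
$$\|Y\|_{3/2}\ge cE\Big(\sum g_i^2\epsilon_{\tau+i}^2\Big)^{1/2}\ge cE\sum g_i^2|\epsilon_{\tau+i}|/\|g\|\ge c\|g\|.$$
Also $\|Y\|_2=\sigma\|g\|$ and $|X_0|\le\|X\|_{3/2}$. Hence $\|X\|_{3/2}\ge c\sqrt v$ and $\|X\|_2\le C\|X\|_{3/2}$. The Paley–Zygmund inequality gives $\Pr(|X|\ge c'\sqrt v\mid\mathcal F_\tau)\ge c'$ for a constant $c'>0$. Let $m=D/4n$ be the number of windows in $(D,2D]$. By Chebyshev's inequality for martingales, at least $c'm/2$ of them satisfy $|X|\ge c'\sqrt v$, except with probability $C/m$.

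Next, $\Omega(I)\le\sum_j|\kappa_j|\Omega^\epsilon(I-j)$, where $\Omega^\epsilon$ is formed from $\epsilon$ in place of $y$. For fixed $j$ the shifted windows are disjoint. Given the past before such a window, its $\Omega^\epsilon$ has second moment at most $Cn$. The average over the $m$ shifted windows is thus at most $C\sqrt n$ plus a term of $L^2$ norm at most $C\sqrt{n/m}$. By Minkowski's inequality, the same holds for the average of $\Omega$.

So for large $K_0$, at most $c'm/4$ windows have $\Omega>K_0\sqrt n$, except with probability $C/m$. Take $c_0=c'/4$ and sum over $D$. □

**Lemma 4.5.** *There are $\delta_1,c_1\in(0,1)$ with the following property. If a good $n$-window satisfies*
$$|\theta_\tau|\ge1-1/n,\qquad\max_{1\le j\le3n}|\theta_{\tau+j}-\theta_\tau|\le\delta_1|\theta_\tau|/n,\tag{4.3}$$
*then $\sum_{j=1}^{3n}e_{\tau+j}^2\ge c_1n^2\theta_\tau^2$. If $\beta=1$, then also $\sum_{j=1}^{3n}\phi_{\tau+j}^2\ge c_1n^4$.*

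*Proof.* Take base time $\tau$ and put $\rho_l=a^l/\Phi_l$. For small $\delta_1$ and $l\le3n$, we have $1/2\le\rho_l\le2$ and $|\rho_l-\rho_{l-1}|\le C\delta_1/n$. By (3.4),
$$M_j-e_\tau-\sum_{i=1}^ja^{-i}y_{\tau+i}=\sum_{l=1}^j(\rho_l-\rho_{l-1})\sum_{i=l}^ja^{-i}y_{\tau+i}.$$
By (4.2), the inner sum is at most $C|a|^{-l}\sqrt n$ in modulus. Moreover $\sum_{l=1}^{3n}|a|^{-l}\le C\sum_{l=1}^n|a|^{-l}\le C\sqrt{nv}$. The right side is therefore at most $C\delta_1\sqrt v$ in modulus. For small $\delta_1$ we obtain $|\sum\alpha_jM_j|\ge c_0\sqrt v/2$.

For $n\le j\le3n$ we have $|\Phi_j|\ge c|a|^n$. Also $va^{2n}=\sum_{i=0}^{n-1}a^{2i}\ge cna^2$. Since $\sum\alpha_j^2\le1/n$, Cauchy–Schwarz gives the first assertion. If $\beta=1$, then $\sum\alpha_jM_j=\sum(\alpha_j-\alpha_{j+1})N_j$ and $\sum(\alpha_j-\alpha_{j+1})^2=2/n^3$. This gives the second. □

### 4.2. Proof of the convergence theorem

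Let $A$ be the event that $\theta_t$ does not converge to a point of $\Theta_0^\beta$. We must show that $\Pr(A)=0$. Propositions 4.1 and 4.2 hold for all $\beta$, Proposition 4.3 settles $\beta<1$, and Propositions 4.4–4.7 settle $\beta=1$.

The first proposition rests on a pathwise form of the averaging argument of Ljung [10].

**Proposition 4.1.** *On $A$, for each $\delta\in(0,1)$ and all large $t$,*
$$|h_t|\le\delta^2/8\quad\Longrightarrow\quad|\theta_t|>1-\delta.$$
*In particular, $\limsup|\theta_t|\ge1$ on $A$.*

*Proof.* Call a sequence of times tending to infinity *quiet* if, along it, $h_t\to0$, $q_t\to0$ and $\limsup|\theta_t|<1$.

Suppose the implication fails along a sequence of times $t$, and put $\rho=1-\delta/2$. We have $|h_{s+1}|\le|\theta_sh_s|+o(1)$ and $|p_{s+1}|\le\min(1,|q_s|)$. With (3.3), induction gives, for each fixed $j\ge1$,
$$|h_{t+j}|\le\rho^j\delta^2/8+o(1),\quad|\theta_{t+j}|\le1-3\delta/4+o(1),\quad|q_{t+j}|\le(j+1)\rho^j+o(1).$$
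A diagonal choice produces a quiet sequence. We show that this forces convergence to a zero of $f$.

*Averaging.* Let $t$ run through any quiet sequence along which $\theta_t\to\theta$. For small $\eta>0$, put $t'=t+\lfloor\eta P_t\rfloor$. We claim that for large $t$, with $C$ depending on $\theta$ but not on $\eta$,
$$\max_{t\le s\le t'}|\theta_s-\theta|\le C\eta,\qquad|\theta_{t'}-\theta+\eta f(\theta,\beta)|\le C\eta^2.\tag{4.4}$$
Since $t=O(P_t)$, Lemma 4.1 gives $\sum_{s=t}^{t'}y_s^2\le C\eta P_t$. Up to and including the first time at which $|\theta_s|>(1+|\theta|)/2$, the recursions $e_s=y_s-\theta_{s-1}e_{s-1}$ and $\phi_s=e_s-\beta\theta_{s-1}\phi_{s-1}$ are uniformly contracting. On that part of $[t,t']$, Young's inequality gives $\sum(e_s^2+\phi_s^2)\le C\eta P_t$, and hence $\sum|\theta_s-\theta_{s-1}|\le C\eta$. For small $\eta$ there is therefore no such exit. This proves the first bound, and also $P_{t'}\le(1+C\eta)P_t$.

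Let $e_s^\theta,\phi_s^\theta$ solve the same two recursions with the constant coefficient $\theta$, starting from zero at time 0. At time $t$ they are $o(\sqrt t)$. Subtracting the recursions and using Young's inequality again gives
$$\sum_{s=t}^{t'}\big[(e_s-e_s^\theta)^2+(\phi_s-\phi_s^\theta)^2\big]\le C\eta^3P_t.$$
Thus $\theta_{t'}-\theta_t=P_t^{-1}\sum_{t<s\le t'}\phi_{s-1}^\theta e_s^\theta+O(\eta^2)$. The average $u^{-1}\sum_{s\le u}\phi_{s-1}^\theta e_s^\theta$ is a series in uniformly bounded sample covariances, with summable coefficients. By Lemma 4.1(a) it tends to $-f(\theta,\beta)$, simultaneously for all $|\theta|<1$. This proves (4.4).

*Crossings.* Suppose $f(\theta,\beta)>0$ and $\theta'>\theta$. Say that an upcrossing of $[\theta,\theta']$ starts at the last time the path is at or below $\theta$. The starting times of infinitely many upcrossings cannot form a quiet sequence. Indeed, along such a sequence $\theta_t\to\theta$, and (4.4) returns the path below $\theta$ before it reaches $\theta'$. The same holds for downcrossings from a level where $f<0$.

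Given a quiet sequence $t_k$, use Lemma 4.2 to choose $\limsup|\theta_{t_k}|<\rho_1<\rho_2<1$ with $\pm f(\pm\rho_1,\beta)>0$. From $t_k$ until the next exit from $[-\rho_2,\rho_2]$,
$$|e_s|+|\phi_s|\le C(\rho_2)\big(|e_{t_k}|+|\phi_{t_k}|+\max_{1\le i\le s}|y_i|\big).$$
So $h_s,q_s\to0$ uniformly on these stretches. An exit after every $t_k$ would produce crossings of the excluded kind. Therefore $\limsup|\theta_t|<1$, and the sequence of all times is quiet.

If $\theta_t$ did not converge, some level strictly between its lower and upper limits would have $f\ne0$, again giving excluded crossings. So $\theta_t$ converges, and by (4.4) its limit is a zero of $f$.

For the last assertion, note that $\limsup|\theta_t|<1$ implies $e_t=o(\sqrt t)$, and so $h_t\to0$. □

**Proposition 4.2.** (a) *On $A$, $P_t/t\to\infty$.* (b) *Almost surely, $\liminf|\theta_t|\le1$.*

*Proof of* (a). Fix $n$, and let $\tau\to\infty$ through good windows with $P_{\tau+4n}-P_\tau\le n^2$. Then $p_s,q_s\to0$ for $\tau<s<\tau+4n$, and (3.3) gives $\theta_s=\theta_\tau+o(1+|\theta_\tau|)$. When $|\theta_\tau|\le1$, also $h_{\tau+1}\to0$, so $|\theta_\tau|\ge1-o(1)$ by Proposition 4.1. Thus (4.3) holds for large $\tau$. Lemma 4.5 and (3.2) give
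$$c_1n^2\theta_\tau^2\le\sum_{j=1}^{3n}e_{\tau+j}^2\le C\theta_\tau^2(P_{\tau+4n}-P_\tau).$$
Every sufficiently late good window therefore adds at least $cn^2$ to $P$. By Lemma 4.4, $\liminf P_t/t\ge cn$, and $n$ is arbitrary. □

*Proof of* (b). Suppose $|\theta_s|\ge\rho>1$ for $s\ge t$. Then $M_j$ converges, and its limit is zero by Lemma 4.3(a). Hence $|e_s|\le\sum_{j\ge1}\rho^{-j}|y_{s+j}|$ for $s\ge t$. It follows that $\sum_{s\le u}e_s^2=O(u)$ and $h_s\to0$, so $\theta_s-\theta_{s-1}\to0$. For each $n$, (4.3) then holds for large $\tau$. Lemmas 4.4 and 4.5 give $\liminf u^{-1}\sum_{s\le u}e_s^2\ge cn$ for every $n$, a contradiction. □

The next proof rescales the recursion to a noise-free one, a device reminiscent of Borkar and Meyn [1].

**Proposition 4.3.** *If $\beta<1$, then $\Pr(A)=0$.*

*Proof.* Work on $A$. We first show that for every $\eta>0$ there are arbitrarily large $t$ with
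$$|\theta_t|\le1+\eta,\qquad x_t^2\le\eta^2P_{t+1}.\tag{4.5}$$
Take a sequence of times along which $\limsup|\theta_t|\le1$. The identities
$$(1+\beta w_t)e_t=\phi_t+\beta\theta_t\phi_{t-1},\qquad x_t=\phi_t+\theta_t\phi_{t-1}-w_te_t$$
show that $(e_t,x_t,\phi_t)/\sqrt{P_{t+1}}$ is bounded along it. On a subsequence, $\theta_{t+j}$, $(e_{t+j},x_{t+j},\phi_{t+j})/\sqrt{P_{t+1}}$ and $P_{t+j+1}/P_{t+1}$ converge for every $j\ge0$. The limits, denoted by bars, solve (3.1)–(3.2) with zero input. There are three cases.

- If some $\bar\theta_j=0$, then $\bar\theta$ and $\bar x$ vanish afterwards.
- If $\bar e_0=0$, then $\bar\theta$ is constant with $|\bar\theta|\le1$, and $\bar x_j\to0$.
- Otherwise $\bar x_j/\bar e_j=\beta^j\bar x_0/\bar e_0\to0$, so $\bar x_j/\bar\phi_j\to0$ by (3.2). Also $\bar M_j$ is a nonzero constant, so Lemma 4.3(a) applies.

In each case $\liminf|\bar\theta_j|\le1$ and $\bar x_j^2/\bar P_{j+1}\to0$. This proves (4.5).

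Fix $\rho>1$ with $\beta\rho<1$, and take a large $t$ satisfying (4.5). Suppose $|\theta_s|\le\rho$ for $t\le s<u$. Then Young's inequality and Proposition 4.2(a) give $\sum_{t<i\le s}x_i^2\le C\eta^2P_s$ for $t<s\le u$. By (3.2),
$$\theta_s=(1-(1-\beta)w_s)\theta_{s-1}+\phi_{s-1}x_s/P_s.$$
The weights $\pi_s=\prod_{s<i\le u}(1-(1-\beta)w_i)$ satisfy $\sum\pi_sw_s\le1/(1-\beta)$. Lemma 4.3(b) therefore gives $|\theta_u|\le\pi_t|\theta_t|+C\eta$. For small $\eta$ this is less than $\rho$, so the bound holds for all $u>t$. Since $\sum w_s=\infty$, we get $\limsup|\theta_u|\le C\eta<1$. This contradicts Proposition 4.1. □

From here through Proposition 4.7, $\beta=1$. Define
$$d_t=\theta_t^2-1,\qquad\lambda_t=d_t+w_t,\qquad z_t=\frac{3|\phi_ty_{t+1}|}{P_{t+1}},\qquad b_t=\sup_{s\ge t}\sqrt{s/P_s}.$$
Then $z_t\to0$, and $b_t\to0$ on $A$. The quantity $\lambda_t$ serves as a Lyapunov function near $\theta=\pm1$.

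**Lemma 4.6.** *There is $\delta_0\in(0,1)$ such that, if $|d_t|,|p_t|,|h_t|,z_t\le\delta_0$, then*
$$\lambda_{t+1}-\lambda_t\le w_t(0.9d_t+0.2d_t^+)-0.9(w_t^2+h_t^2)+z_t.\tag{4.6}$$

*Proof.* Drop the subscript $t$. By (3.1) and (3.3),
$$q=h(1+p^2)-\theta p,\qquad\theta_{t+1}=\theta\Big(1-\frac{qh}{1+q^2}\Big)+\frac{\phi_ty_{t+1}}{P_{t+1}}.$$
For small $\delta_0$, the last term changes $\theta_{t+1}^2$ by at most $z$. Hence
$$\begin{aligned}\lambda_{t+1}-\lambda_t-z&\le\theta^2\Big[\Big(1-\frac{qh}{1+q^2}\Big)^2-1\Big]+\frac{q^2}{1+q^2}-p^2\\&=-2\theta^2qh+q^2-p^2-q^4+O(|q^3h|+q^2h^2+q^6)\\&=dp^2-h^2-p^4+O\big(|dph|+|p^3h|+\delta_0(h^2+p^4)\big).\end{aligned}$$
Now $|dph|\le\sqrt{\delta_0}(|d|p^2+h^2)$ and $|p^3h|\le\delta_0(p^4+h^2)$. So for small $\delta_0$ the remainder is at most $0.1(|d|p^2+p^4+h^2)$. □

**Lemma 4.7.** *There is $\delta_2>0$ such that, on $A$ and for large $t$, $|h_t|\le\delta_2$ implies $\lambda_t\ge-Cb_t$.*

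*Proof.* Put $r_t=\sum_{s>t}\pi_sz_{s-1}$, where $\pi_s=\prod_{i=t}^{s-1}(1+w_i/2)^{-1}$. Since $\pi_sw_s\le3(\pi_s-\pi_{s+1})$, Lemma 4.3(b) gives $r_t\le Cb_t$ for large $t$. Also $r_{t+1}=(1+w_t/2)r_t-z_t$.

Let $\delta=\delta_0^2/2$ and $\delta_2=\delta^2/16$. Suppose $t$ is large, $|h_t|\le\delta_2$ and $\lambda_t+r_t<0$. Consider any $s\ge t$ with $|h_s|\le2\delta_2$ and $\lambda_s<0$. Proposition 4.1 gives $w_s<-d_s\le2\delta$. Thus Lemma 4.6 applies, and since $d_s\le\lambda_s<0$,
$$\lambda_{s+1}+r_{s+1}\le(1+w_s/2)(\lambda_s+r_s)-0.9h_s^2.\tag{4.7}$$
Until $|h_s|$ first exceeds $2\delta_2$, we therefore have $\lambda_s+r_s<0$ and $|\theta_s|<1$. Because $\lambda_s\ge-1$, the sum of $h_s^2$ over this stretch is at most $10/9$.

On the same stretch, $|h_{s+1}|\le|h_s|+\sup_{u>t}|y_u|/\sqrt{P_u}$, and the supremum tends to zero with $t$. For large $t$, a climb from $\delta_2$ to above $2\delta_2$ would thus violate the bound on $\sum h_s^2$. So (4.7) holds for all $s\ge t$. Since $\sum w_s=\infty$, it gives $\lambda_s\to-\infty$, which is impossible. □

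We now divide time into *epochs* according to the size of $P_t$:
$$n_i=4^i,\qquad\tau_i=\min\{t\ge2:P_t\ge n_i^4\},\qquad I_i=[\tau_i,\tau_{i+1}).$$
The $\tau_i$ are finite stopping times that tend to infinity.

Call a nonnegative random sequence $\xi_i$ *tame* if $\xi_i\le\Gamma\zeta_i$ on $A$, where $\Gamma$ is a finite random variable, $\zeta_i\ge1$, and $\sup_iE\zeta_i^\gamma<\infty$ for some $\gamma\in(0,1]$. A random finite number of finite terms can be absorbed in $\Gamma$. Sums, products, positive powers and shifts of tame sequences are tame. If $\xi_i$ is tame, then subadditivity of $x^\gamma$ shows that the following are tame too:

- the sequence $\sum_{l\ge i}2^{i-l}\xi_l$;
- any finite-valued $\xi_i'\ge0$ with $\xi_{i+1}'\le\xi_i'/2+\xi_i$ on $A$ for large $i$.

A tame sequence is bounded in probability on $A$. By the Borel–Cantelli lemma, it is $o(n_i^\eta)$ on $A$ for every $\eta>0$.

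**Proposition 4.4.** *The sequence $\tau_i/n_i$ is tame. On $A$, for large $t$,*
$$P_t\ge t^{7/2},\qquad b_t\le P_t^{-5/14}\le1/t.\tag{4.8}$$

*Proof.* We first find a constant $K_1$ such that, on $A$, every good $n$-window with large $\tau$ satisfies
$$P_\tau\ge K_1n^4\ \text{ and }\ b_\tau\le\frac1{K_1n}\quad\Longrightarrow\quad P_{\tau+4n}-P_\tau\ge c_1n^4.\tag{4.9}$$
The threshold for $\tau$ will not depend on $n$.

We may assume $P_{\tau+4n}-P_\tau\le n^4$. On $\tau<s<\tau+4n$ we then have $\sum w_s\le1/K_1$ and $q_s^2\le1/K_1$. Take $K_1$ large and use (3.3). If $|\theta_{s-1}|>2$, then $|\theta_s|>1$. Otherwise $|h_s|\le\delta_2$, and Lemma 4.7 applies. In both cases $\theta_s^2\ge1-w_s-Cb_\tau$. Hence
$$\sum_{\tau<s<\tau+4n}(1-|\theta_s|)^+\le C/K_1\le1/4,\tag{4.10}$$
and by (3.3) these $\theta_s$ have a common sign.

Take any base time $t\in(\tau,\tau+3n]$. By (4.10), on $0\le j<n$ the sequence $1/|\Phi_j|$ has maximum and total variation at most 2. From (3.4) and (4.2), $N_j=\phi_t+je_t+O(n^{3/2})$, while $\sum_{j<n}N_j^2\le4n^4$. Since $\sum_{j<n}(\phi_t+je_t)^2\ge cn^3e_t^2$, we get $|e_t|\le C\sqrt n$. Cauchy–Schwarz now gives
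$$\sum_{\tau<t\le\tau+3n}|\theta_t-\theta_{t-1}|\le Cn^3/P_\tau\le C/(K_1n).$$
By (4.10), one of these times has $|\theta_t|\ge1-1/(12n)$. So (4.3) holds for large $K_1$, and Lemma 4.5 proves (4.9).

Put $c_2=c_0c_1/16$. Let $\mu_i$ be the least power of 2 such that $P_s\ge c_2sn_i^3$ for all $s\ge\mu_i$. It is finite on $A$ by Proposition 4.2(a). For $\tau\ge\mu_i$ we have $b_\tau\le Cn_i^{-3/2}$. Thus, for large $i$, the hypotheses of (4.9) hold with $n=n_{i+1}$ whenever $\tau\ge\max(\mu_i,Cn_i)$, where we take $C$ to be a power of 2.

Summing (4.9) over good windows gives $P_{2D}\ge4c_2Dn_{i+1}^3$ for all powers of 2 with $D\ge\max(\mu_i,Cn_i,\nu(n_{i+1}))$. So $\mu_{i+1}$ is at most twice this maximum, and
$$\frac{\mu_{i+1}}{n_{i+1}}\le\frac12\,\frac{\mu_i}{n_i}+C\,\frac{\nu(n_{i+1})}{n_{i+1}}.$$
By Lemma 4.4, $\mu_i/n_i$ is tame. So is $\tau_i/n_i$, because $\tau_i\le\max(\mu_i,Cn_i)$. Finally, for large $i$ and $t\in I_i$, we have $t\le n_i^{8/7}\le P_t^{2/7}$. This gives (4.8). □

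The next proposition limits the size of bursts on $A$. For integers $T\ge1$, define
$$\mathcal S(T)=\sup_{m\ge T}(T/m)^{3/4}\,\Omega([1,m]).$$
Lemma 4.1(c), summed over dyadic ranges of $m$, gives the first of the following bounds, and the second is immediate:
$$E\,\mathcal S(T)\le C\sqrt T,\qquad\mathcal S(T')\le(T'/T)^{3/4}\mathcal S(T)\quad(T'\ge T).\tag{4.11}$$

**Proposition 4.5.** *There is a constant $K_2$ such that the following holds on $A$ for large $t$. If $e_t\ne0$ and $\phi_t/e_t\ge1$, then for every integer $T\ge t$,*
$$|e_t|\le K_2\mathcal S(T)+|\phi_t|/T+(P_t/T^3)^{1/2}.$$

*Proof.* Suppose the inequality fails, and take base time $t$. Dividing $y,e,\phi$ by $e_t$ and $P$ by $e_t^2$, we may assume
$$M_0=1,\qquad1\le N_0\le T,\qquad P_t\le T^3,\qquad\mathcal S(T)\le1/K_2.$$
Let $J\le\infty$ be the first $j$ at which $\Phi_j=0$ or $|M_j-1|>0.01$. For $j<J$,
$$N_0+0.99j\le N_j\le N_0+1.01j,\qquad0<M_j\le N_j.\tag{4.12}$$
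We show that $J=\infty$ and then derive a contradiction.

For $s=t+j$ with $j<J$, (4.12) gives $|e_s|\le|\phi_s|$. Hence $|h_{s+1}|\le|\theta_s|+o(1)$ and $|\theta_{s+1}|\le2|\theta_s|+o(1)$. Proposition 4.1 with $\delta=1/2$ then forces $|\theta_s|\ge1/40$. In particular, $\Phi_J\ne0$ if $J$ is finite.

By (3.5), $L_j=\log|\theta_{t+j}|$ is nonincreasing on $0\le j<J$, and $\theta_{t+j}$ has constant sign on $1\le j<J$.

*Step 1. For a constant $C_1$, we have $\sum_{j<J}L_j^-\le C_1$.*

Let $j_0<J$ be the first index with $L_{j_0}<0$, if there is one. Let $j=j_0+m<J$ with $m\ge2$. For $j_0+m/2\le i\le j-1$, we have $|\Phi_i|\ge|\Phi_{j-1}|$ and, by (4.12), $N_i\ge N_{j-1}/3$. Therefore $w_{t+j}\le C/m$. Also $|h_{t+j}|\le2|p_{t+j}|$.

When $m$ exceeds a constant, Lemma 4.7 and (4.8) give $1-\theta_{t+j}^2\le C/m$. For the remaining $m$, use $|\theta_{t+j}|\ge1/40$. Thus $-L_{j_0+m}\le C_1/(m+1)$ whenever $j_0+m<J$. By monotonicity, $\sum_{i=j_0}^{j_0+m}(-L_i)\le C_1$, as claimed.

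*Step 2. For a large constant $\Lambda$, we have $L_j\ge1/j$ whenever $\Lambda T\le j\le J/\Lambda$.*

By Step 1 and monotonicity, $L_i\ge-2C_1/J$ for $i\le2J/\Lambda$, where $1/\infty=0$. For large $\Lambda$, it follows that $|\Phi_l|\le1.01|\Phi_i|$ when $l\le i\le2J/\Lambda$. If also $i\ge\Lambda T$, then
$$P_{t+i+1}\le1.01^2\,\Phi_i^2\Big(T^3+\sum_{l=0}^i(T+1.01l)^2\Big)\le0.36\,i^3\Phi_i^2.$$
For $j\le i<2j$, (3.5) and (4.12) now give
$$L_i-L_{i+1}\ge\Phi_i^2N_iM_{i+1}/P_{t+i+1}\ge2.7/i^2.$$
Summing, we get $L_j\ge1.35/j-2C_1/(\Lambda j)\ge1/j$.

*Step 3. $J=\infty$.*

Suppose $J$ is finite. Steps 1 and 2 give, for $j\le J$,
$$\log|\Phi_j|\ge-C_1+\sum_{\Lambda T\le i\le j/\Lambda}1/i\ge\log(1+j/T)-C.$$
The sequence $1/|\Phi_j|$ changes direction at most once. On the block $(2^l-1)T<j\le(2^{l+1}-1)T$, truncated at $J$, its maximum and total variation are therefore at most $C2^{-l}$. By (3.4) and (4.2),
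$$|M_J-1|\le C\sum_{l\ge0}2^{-l}\,2^{3(l+1)/4}\mathcal S(T)\le C/K_2.$$
For large $K_2$, this contradicts the definition of $J$.

*Step 4. The contradiction.*

Now $L_j\ge1/j$ for all large $j$, and $N_j$ increases to infinity. Since $L_j$ is nonincreasing, for large $j$,
$$\frac1{w_{t+j+1}}\le\frac{P_t}{\phi_{t+j}^2}+\sum_{l\ge0}e^{-2lL_j}\le2+\frac1{2L_j}.$$
By (3.5) and (4.12), $L_j-L_{j+1}\ge1.9L_j/\{j(1+4L_j)\}$ for large $j$. This gives first $L_j\to0$ and then $L_j=O(j^{-3/2})$, contradicting $L_j\ge1/j$. □

**Proposition 4.6.** *On $A$, $\theta_t$ converges to $1$ or to $-1$, and $p_t,h_t\to0$. The sequence $n_i\lambda_{\tau_i}^+$ is tame.*

*Proof.* Let $\xi_i$ denote tame sequences that may change from line to line. Put $\vartheta_t=\min(|\theta_t|,2)$.

Suppose $t\in I_i$ is large and $\vartheta_t<\vartheta_{t-1}$. Then $\theta_{t-1}\phi_{t-1}e_t<0$, so $\phi_t/e_t>1$ by (3.2). Apply Proposition 4.5 with $T=\max(\tau_{i+1},n_i)$. Using (4.11), Proposition 4.4 and $|\phi_t|\le|e_t|+|\theta_{t-1}\phi_{t-1}|$, we get
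$$|e_t|\le\xi_i\sqrt{n_i}+2|\theta_{t-1}\phi_{t-1}|/n_i.$$
Consequently $|\theta_t|\ge(1-2w_t/n_i)|\theta_{t-1}|-\xi_i\sqrt{n_i}\,|\phi_{t-1}|/P_t$, and the same inequality holds with $\vartheta$ in place of $|\theta|$. On $I_i$ we have $\sum w_t\le256$ and $\sum|\phi_{t-1}|\le16n_i^2\sqrt{\tau_{i+1}}$. Therefore
$$\sum_{t\in I_i}(\vartheta_{t-1}-\vartheta_t)^+\le\xi_i/n_i.$$
The total decrease of $\vartheta_t$ is thus finite, so $\vartheta_t$ converges. Its limit is 1 by Propositions 4.1 and 4.2(b). Summing over later epochs also gives
$$\sup_{t\ge\tau_i}d_t^+\le\xi_i/n_i.\tag{4.13}$$

Fix $m\ge2$ and let the base time $t$ tend to infinity. For $j\le m$ we have $|\Phi_j|\to1$, $M_j=e_t+o(\sqrt t)$ and $N_j=\phi_t+je_t+o(\sqrt t)$. The elementary inequality $\sum_{j<m}(\phi+je)^2\ge cm\{(\phi+me)^2+e^2\}$ yields
$$\phi_{t+m}^2+e_{t+m}^2\le(C/m)P_{t+m}+o(t).$$
Since $m$ is arbitrary, $q_t,h_t,p_t\to0$. Hence $\theta_t-\theta_{t-1}\to0$, and $\theta_t$ converges to $1$ or $-1$.

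Since $w_t\to0$, and by Cauchy–Schwarz and Proposition 4.4,
$$\sum_{I_i}w_t\to\log256,\qquad\sum_{I_i}z_t\le C\sqrt{\tau_{i+1}}/n_i^2=o(1/n_i).\tag{4.14}$$
Lemma 4.6 now applies for all large $t$. Substituting $w_t^2=w_t(\lambda_t-d_t)$ in (4.6) gives
$$\lambda_{t+1}\le(1-0.9w_t)\lambda_t+2w_td_t^++z_t.$$
Iterate this over $I_i$ and use (4.13)–(4.14). For large $i$ we obtain $n_{i+1}\lambda_{\tau_{i+1}}^+\le\frac12n_i\lambda_{\tau_i}^++\xi_i$, which proves tameness. □

In the last step, the noise has at every scale a fixed chance of disrupting this behavior. Arguments of this type for unstable equilibria appear in Pemantle [12].

**Proposition 4.7.** *If $\beta=1$, then $\Pr(A)=0$.*

*Proof.* Otherwise $A'=A\cap\{\theta_t\to-\varsigma\}$ has positive probability for some $\varsigma=\pm1$. By Propositions 4.4 and 4.6, there is a constant $K\ge1$ such that the events
$$G_i=\{\tau_i\le Kn_i,\ \lambda_{\tau_i}\le K/n_i\}\in\mathcal F_{\tau_i}$$
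satisfy $\Pr(A'\cap G_i)\ge\Pr(A')/2$ for all $i$.

Work on $A'\cap G_i$ with $i$ large. Substituting $d_t=\lambda_t-w_t$ in (4.6) gives
$$\lambda_{t+1}\le\lambda_t+1.1w_t\lambda_t^+-1.8w_t^2+z_t.$$
With (4.14), this implies $\lambda_t\le CK/n_i$ on $[\tau_i,\tau_{i+1}]$. Lemma 4.7 and (4.8) give $\lambda_t\ge-1/n_i$ there. Summing the same inequality then yields $\sum_{I_i}w_t^2\le CK/n_i$.

Let $m=\lfloor\eta n_i\rfloor$, where $0<\eta<1/K$ is a small constant. Over the first $3m$ times of $I_i$, or all of them if there are fewer, Cauchy–Schwarz gives
$$\sum(w_t+|d_t|)\le\sum(2w_t+|\lambda_t|)\le C\sqrt{K\eta}.$$
For small $\eta$, (4.14) shows that $I_i$ has more than $3m$ elements. Take base time $\tau_i$. For small $\eta$, the sequence $1/|\Phi_j|$, $0\le j\le3m$, has total variation at most $0.01$, and $\Phi_j$ has sign $\varsigma^j$. Put $S_j=\sum_{l=1}^j\varsigma^ly_{\tau_i+l}$. Summation by parts and $P_{\tau_i+3m}<256n_i^4$ give
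$$|M_j-M_0-S_j|\le0.02\max_{l\le3m}|S_l|,\qquad\sum_{j<3m}N_j^2\le512n_i^4.\tag{4.15}$$

For a constant $H>0$, consider the event
$$\mathcal T_i=\{|S_l-Hl/\sqrt m|<H\sqrt m/10\ \text{ for all }l\le3m\}.$$
If it occurs, the first bound in (4.15) gives $M_{l+m}-M_l\ge H\sqrt m/2$ for $l\le2m$. Thus, for every $0\le j<m$,
$$N_{j+2m}-2N_{j+m}+N_j=\sum_{l=j+1}^{j+m}(M_{l+m}-M_l)\ge Hm^{3/2}/2.$$
By the second bound, the left side is at most $Cn_i^2/\sqrt m$ for some such $j$. Fix $H$ to be a large multiple of $\eta^{-2}$, so that these are incompatible. Then $A'\cap G_i\cap\mathcal T_i$ occurs only finitely often, and
$$\Pr(A'\cap G_i\cap\mathcal T_i)\to0.\tag{4.16}$$

Now let $G_i'=G_i\cap\{\Pr(A'\mid\mathcal F_{\tau_i})>1/2\}\in\mathcal F_{\tau_i}$. By Lévy's zero–one law, $G_i'$ and $A'\cap G_i$ differ by an event whose probability tends to zero. In particular, $\liminf\Pr(G_i')>0$.

Under $Q_i=\Pr(\cdot\mid G_i')$, the variables $\varsigma^l\epsilon_{\tau_i+l}$, $l\ge1$, satisfy (A2)–(A3), so the invariance principle applies to them. Moreover $\tau_i\le Kn_i$ on $G_i'$, and the densities $dQ_i/d\Pr$ are uniformly bounded for large $i$. Lemma 4.1(c) therefore transfers the limit to $S_l$. Under $Q_i$, the process $m^{-1/2}S_{\lfloor mu\rfloor}$, $0\le u\le3$, converges weakly to a Brownian motion with variance parameter $\sigma^2\kappa(\varsigma)^2>0$.

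Wiener measure gives positive mass to every uniform neighborhood of a line through the origin. Hence $\liminf Q_i(\mathcal T_i)>0$, contradicting (4.16). □

*Proof of Theorem* 4.1. Part (a) follows from Lemma 4.2. Part (b) is Propositions 4.3 and 4.7. For (c), compare $e_s,\phi_s$ with $e_s^\theta,\phi_s^\theta$ at $\theta=\theta_\infty$, as in the proof of Proposition 4.1. The squared differences up to time $t$ sum to $o(t)$, and Lemma 4.1(a) gives the stated limits. □

*Proof of Corollary* 4.1. Here $e_t(\theta)=\epsilon_t+(\theta^\circ-\theta)(1+\theta B)^{-1}\epsilon_{t-1}$. Substitution in (1.1) gives
$$f(\theta,\beta)=\frac{\sigma^2(\theta-\theta^\circ)(1-\theta^\circ\theta)}{(1-\theta^2)(1-\beta\theta^2)},$$
so $\theta_t\to\theta^\circ$.

The passage to the limit law is a linearization of the kind used in [14] and [9]. Let $\beta=1$, $\tilde\theta_t=\theta_t-\theta^\circ$ and $R_t=e_t-\epsilon_t+\tilde\theta_{t-1}\phi_{t-1}$. From (3.1),
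$$P_t\tilde\theta_t=P_1\tilde\theta_1+\sum_{s=2}^t\phi_{s-1}(\epsilon_s+R_s),\qquad R_{t+1}+\theta^\circ R_t=-\big\{\tilde\theta_{t-1}^2+\theta_{t-1}(\theta_t-\theta_{t-1})\big\}\phi_{t-1}.$$
Since $EZ^4<\infty$ and $\theta_t\to\theta^\circ$, we have $\sum_{s\le t}(e_s^4+\phi_s^4)=O(t)$. By Hölder's inequality, the variables
$$U_s=(|\phi_s|+\phi_s^2|e_{s+1}|)\sum_{j\ge0}|\theta^\circ|^j|\phi_{s+1+j}|$$
satisfy $\sum_{s\le t}U_s=O(t)$. Solving the recursion for $R_t$ gives
$$\sum_{s\le t}|\phi_{s-1}R_s|=O\Big(1+\sum_{s<t}(\tilde\theta_s^2+s^{-1})U_s\Big).\tag{4.17}$$

Put $V_t=\max_{s\le t}s^{2/5}|\tilde\theta_s|$. Because $\tilde\theta_s\to0$, (4.1) and (4.17) give $t^{2/5}|\tilde\theta_t|\le O(1)+o(1)V_t$. So $V_t$ is bounded, and (4.17) is $O(t^{1/5})$.

By Theorem 4.1(c), $P_t/t\to\sigma^2/(1-(\theta^\circ)^2)$. The invariance principle applies to $t^{-1/2}\sum\phi_{s-1}\epsilon_s$, the Lindeberg condition following from (A3) and $\max_{s\le t}\phi_s^2=o(t)$. This gives the stated law. □

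## 5. Discussion

Theorem 4.1 makes all the conclusions of [2, Theorem 4.1] unconditional under (D1)–(D4). It also covers Gaussian and other unbounded innovations. When $\bar L$ has a single stationary point in $(-1,1)$, unmonitored RML$_2$ converges to the optimal coefficient, and its average squared prediction error converges to $\min\bar L$.

The exceptional null set in Theorem 4.1 may depend on $\beta$. On paths with $\limsup|\theta_t|<1$, however, one null set serves for all $\beta$. Indeed, Proposition 4.1 uses only Lemma 4.1(a) and $\liminf P_t/t>0$, and for bounded $\theta_t$ the latter follows from $y_t=e_t+\theta_{t-1}e_{t-1}$ and (3.2).

The theorem does not say which zero is selected when $f$ has several, and it does not exclude convergence to a local maximum of $\bar L$. It also gives no bound on the last time at which $|\theta_t|\ge1$. An early excursion can inflate $P_t$ and slow all later adaptation, so monitoring may still help in finite samples. Finally, the proof relies on the scalar identity (3.5) and on the boundary of the invertibility region having only two points. Moving averages of higher order would need further ideas.
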